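# Limits of Dynamic Regret in Partial-Feedback Control with Reactive Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao and Zhou (2023) control partially observed linear systems from bandit convex costs. Their dynamic regret is $\widetilde O(T^{3/4}(1+P_T)^{1/4})$ when the path length $P_T$ is known, and $\widetilde O(T^{3/4}(1+P_T)^{1/2})$ when it is not. They analyze oblivious disturbances, but also propose absorbing model error into the disturbances, which makes these depend on past inputs. We study how far the two rates can be improved when disturbances may react to the inputs after a polylogarithmic delay and comparators are evaluated on the realized disturbances.

First, a system with one state, two inputs and five outputs forces regret $\widetilde\Omega(T^{9/13}\max\{P_T^{1/13},P_T^{4/13}\})$ for every known $P_T\in[T^{-1/3},T]$. In fixed dimension we attain $\widetilde O(T^{2/3}+T^{3/4}P_T^{1/4})$, so the rate $T^{2/3}$ survives exactly up to path length $T^{-1/3}$. Second, for unknown $P_T$ and an unrestricted number of outputs, we determine the trade-off between dynamic regret and any static regret of at least $T^{3/4}$, up to logarithmic factors. At static regret $\widetilde O(T^{3/4})$, the factor $(1+P_T)^{1/2}$ is optimal until $P_T=T^{1/4}$, after which the optimal rate is $\min\{T^{13/16}P_T^{1/4},T\}$. The upper bounds assume a known stable system and a delay of at least a constant times $\log T$. The lower bounds use oblivious costs and comparators, but need the disturbances to react.

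**Keywords:** online non-stochastic control, partial feedback, dynamic regret, lower bounds, bandit convex optimization with memory

## 1 Introduction

Online non-stochastic control with partial feedback concerns the system

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+e_t. \tag{1.1}$$

The controller sees the output $y_t$, applies an input $u_t$, and learns only the value $c_t(y_t,u_t)$ of an unknown convex cost. Its *dynamic regret* against policies with parameters $M_1,\dots,M_T$ is

$$\text{D-Reg}(M_{1:T})=\sum_{t=1}^T c_t(y_t,u_t)-\sum_{t=1}^T c_t(y_t^M,u_t^M). \tag{1.2}$$

Guarantees are expressed through the path length $P_T=\sum_{t\ge2}\|M_t-M_{t-1}\|_{\rm F}$.

Yan et al. (2023) introduced this problem. Their base algorithm has regret $\widetilde O(T^{3/4}(1+P_T)^{1/4})$ when tuned with $P_T$. Their ensemble Pronc-Combine has regret $\widetilde O(T^{3/4}(1+P_T)^{1/2})$ without this knowledge. They ask whether these rates are optimal. The obstruction they identify is the $T^{2/3}$ lower bound for bandits with switching costs.

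Their theorems assume oblivious disturbances. Their modeling discussion and experiments go further, and treat nonlinearity and time variation of the plant as part of the disturbance. Such a disturbance depends on earlier inputs. For a deterministic full-information controller this causes no difficulty, since its bound on (1.2) holds for every realized sequence. A bandit controller, however, relies on exploration that the environment cannot anticipate.

We study a mild form of this dependence, in which the environment reacts only to inputs that are at least $D$ rounds old. Both rates above remain attainable with $D$ of order $\log T$. Table 1 shows how much room for improvement is left.

**Table 1.** Rates for polylogarithmic $D$, omitting logarithmic factors. The first row assumes $T^{-1/3}\le P_T\le T$. The other rows require static regret $\widetilde O(T^{3/4})$, assume $1\le P_T\le T^{3/4}$, and hold up to an additive $\widetilde O(T^{3/4})$.

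| Setting | Lower bound | Upper bound |
|---|---|---|
| Known $P_T$, fixed dimension | $T^{9/13}\max\{P_T^{1/13},P_T^{4/13}\}$ | $T^{2/3}+T^{3/4}P_T^{1/4}$ |
| Unknown $P_T$, fixed dimension | $\min\{T^{1/2}P_T,\ T^{3/4}P_T^{1/3}\}$ | $T^{3/4}P_T^{1/3}$ |
| Unknown $P_T$, any number of outputs | $\min\{T^{3/4}P_T^{1/2},\ T^{13/16}P_T^{1/4}\}$ | the same |

Our contributions in this reactive model are the following.

- **A lower bound beyond $T^{2/3}$ in fixed dimension.** Static regret $\widetilde O(T^{2/3})$ is attainable, yet a single unit of path length forces $\widetilde\Omega(T^{9/13})$. The transition starts at $P_T=T^{-1/3}$. Among bounds of the form $T^{2/3}+T^{1-\beta}P_T^{\beta}$, the exponent $\beta=1/4$ of Yan et al. is the best possible.
- **The price of an unknown path length.** With an unrestricted number of outputs, we give matching bounds for every static regret budget $S\ge T^{3/4}$ and every path length. In fixed dimension our bounds match when $P_T\ge S^{5/2}/T^{3/2}$.

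We prove no new lower bound for fully oblivious disturbances.

Section 2 reviews related work and Section 3 defines the model. Section 4 gives the constructions and results, and Section 5 concludes. Proofs are in Appendices A and B, and the results we cite are in Appendix C.

## 2 Related Work

**Online Non-stochastic Control.** Agarwal et al. (2019) reduced control to online learning with memory, and Simchowitz et al. (2020) handled partial observation. Zhao et al. (2022) obtained $\widetilde O(\sqrt{T(1+P_T)})$ dynamic regret under full feedback. For bandit costs, Cassel and Koren (2020) and Gradu et al. (2020) proved $\widetilde O(T^{3/4})$ static regret. Ghai et al. (2023) removed the dependence on the state dimension by perturbing inputs instead of parameters.

Dekel et al. (2014) proved the $\widetilde\Omega(T^{2/3})$ bound for bandits with switching costs. Suggala et al. (2024) proved one for bandit convex optimization with memory, and also considered adversaries that adapt after a delay. We know of no earlier lower bound with a larger exponent for such adversaries in fixed dimension and with bounded path length.

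**Dynamic Regret with Bandit Feedback.** Without memory, Zhao et al. (2021) obtained $O(T^{3/4}(1+P_T)^{1/2})$ for unknown $P_T$. Liu et al. (2025) obtained the rate $T^{2/3}P_T^{1/3}$ for known $P_T\ge1$ in fixed dimension.

For finitely many arms, Marinov and Zimmert (2021) showed that an adaptive adversary prevents simultaneously optimal static and switching regret. Qian and Wei (2026) extended this to deterministic losses. They and Zhang (2026) give positive results for oblivious adversaries. We borrow from these lower bounds the idea of withdrawing a signal once the learner explores.

**Lower Bounds for Convex Bandits.** Rajaraman and Han (2026) showed that the method of Flaxman et al. (2005) is optimal, up to logarithmic factors, when the horizon is a suitable power of the dimension. Their functions conceal useful information inside a thin region of unknown orientation. Our first construction uses the same principle. There the dimension keeps the orientation hidden, whereas here it is redrawn at a small cost in path length.

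## 3 Preliminaries

### 3.1 Problem Setup

The matrices in (1.1) are known, $x_1=0$, and $T\ge4$. Signals with nonpositive time index are zero. The controller may be randomized and may apply any input in $\mathbb R^{d_u}$.

Let $G^{[i]}=CA^{i-1}B$. The controller can compute Nature's output $y_t^{\rm nat}=y_t-\sum_{i\ge1}G^{[i]}u_{t-i}$. A disturbance-response policy $M=(M^{[0]},\dots,M^{[m-1]})$ plays $u_t(M)=\sum_i M^{[i]}y^{\rm nat}_{t-i}$. Parameters lie in the Frobenius ball $\mathcal M$ of radius 2. The comparator in (1.2) is

$$u_t^M=u_t(M_t),\qquad y_t^M=y_t^{\rm nat}+\sum_{i\ge1}G^{[i]}u^M_{t-i}.$$

**Definition 1.** For an integer $D\ge1$, an environment is *$D$-reactive* if each triple $(\xi_{t-1},e_t,c_t)$ is a fixed measurable function of $u_1,\dots,u_{t-D}$.

The comparator faces the disturbances and costs that the controller actually encountered. This is the benchmark that results when model error is treated as a disturbance.

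For a given system and controller, let $\mathcal R(P)$ be the supremum of $\mathbb E[\text{D-Reg}(M_{1:T})]$ over all $D$-reactive environments satisfying the assumptions below and all deterministic sequences in $\mathcal M$ with $P_T\le P$. Thus $\mathcal R(0)$ is the static regret. Zero costs are allowed, so $\mathcal R(P)\ge0$.

### 3.2 Assumptions

**Assumption 1 (Stability).** There are $\kappa,W>0$ and $\varrho\in(0,1)$ such that $\|A^i\|_{\rm op}\le\kappa\varrho^i$ for all $i\ge0$, $\|B\|_{\rm op},\|C\|_{\rm op}\le\kappa$, and $\|\xi_t\|,\|e_t\|\le W$.

**Assumption 2 (Costs).** Each $c_t$ is convex and nonnegative. For every $r\ge1$, it is $L_cr$-Lipschitz and at most $L_cr^2$ on the ball of radius $r$ about the origin.

In upper bounds, $\widetilde O$ and $\lesssim$ hide factors polynomial in $\ln T$, $d_u$, $m$, $\kappa$, $W$, $L_c$ and $1/(1-\varrho)$. They hide no dependence on $d_x$ or $d_y$ unless the dimension is declared fixed. Throughout,

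$$\Lambda=10^8D\ln^2T,\qquad H=\lceil 3\ln T/(1-\varrho)\rceil .$$

## 4 Our Results

### 4.1 A Family of Hard Systems

The system $\Sigma_N$ has one state, two inputs $u_t=(a_t,w_t)$, and $N+4$ outputs:

$$x_{t+1}=a_t,\qquad y_t=(x_t,0,\dots,0)+e_t,\qquad e_t=(0,\,1,\,p_t,\,b_t,\,\mathbf 1_{i_t}).$$

Here $p_t\in[-1,1]$, $b_t\in\{0,1\}$, and $\mathbf 1_i$ is the $i$th basis vector of $\mathbb R^N$. Hence $y_t^{\rm nat}=e_t$. We take $m=1$, $\kappa=1$, $\varrho=1/2$, $W=2$ and $L_c=10$. Both constructions include the cost term $|a_t-x_t|=|a_t-a_{t-1}|$, so moving is expensive.

Only $p_t$ and $b_t$ react to the controller. The bit $b_t$ is a *breaker*. Time is divided into phases of $L$ rounds, the last possibly shorter. Each round has an *activity* $r_t\in[0,1]$, determined by $u_1,\dots,u_t$. For a quota $Q>0$, set

$$b_t=\mathbb 1\Big\{\textstyle\sum_{t'\le t-D,\ t'\text{ in the phase of }t}\ r_{t'}\le Q\Big\}. \tag{4.1}$$

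When $b_t=0$, the cost reveals nothing about the hidden parameters.

The costs also contain independent offsets $\zeta_t\sim\mathcal N(0,s^2)$, where $s^2=1/(8\ln T)$. All random parameters are drawn before play begins. Lemma 2 removes the unlikely event that some $|\zeta_t|$ exceeds 1.

### 4.2 Lower Bound I: Known Path Length

Fix $0<2\epsilon\le h$, and group the phases into epochs of $K$ phases. Independently draw a uniform sign $\chi$ for each epoch and a uniform $\sigma\in[-1,1]$ for each phase. Write $\chi_t,\sigma_t$ for their values in round $t$.

Let $i_t=1$, and let $p_t$ be the projection of $a_{t-D}$ onto $[-1,1]$. The activity is $r_t=\min\{|a_t-p_t|,1\}$. Define

$$\Phi_{\chi,\sigma}(\alpha,w,b)=\max\Big\{|w-h\sigma\alpha|,\ \ \epsilon(2-\chi\alpha),\ \ (|w|+h|\alpha|-4h)_++6h(1-b)\Big\},$$

$$c_t(y,u)=|a-x|+(|a|-1)_++\Phi_{\chi_t,\sigma_t}(a-p,w,b)+1+\zeta_t, \tag{4.2}$$

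where $x,p,b$ are the corresponding coordinates of $y$.

The first term of $\Phi$ is a valley of direction $\sigma$, pivoting at the controller's own recent position. The second is its floor, which descends toward $\chi$. The third implements the breaker.

Informally, a move of length $r$ costs $r$ and yields information $(hr)^2$ about $\sigma$. It lands on the floor with probability about $\epsilon/(hr)$, so it yields only $\epsilon^3r/h$ about $\chi$. A controller with regret $\epsilon T$ can afford total movement $\epsilon T$. Keeping $\sigma$ hidden therefore takes $\epsilon h^2T$ redraws, each of path length $h$. The constraints $\epsilon h^3T\le P$ and $\epsilon^4T/h\le\max\{1,P\}$ give the following exponents.

**Theorem 1.** *For every $D\ge1$ and $T^{-1/3}\le P\le T$, every controller on $\Sigma_1$, even one that knows $P$, satisfies*

$$\mathcal R(P)\ \ge\ \frac{1}{2\Lambda}\,T^{9/13}\max\{P^{1/13},P^{4/13}\}-2 .$$

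The proof is in Appendix B.1.

**Remark 1.** The comparator plays $a=\chi_t$ and $w=h\sigma_t(\chi_t-p_t)$. This is linear in $y_t^{\rm nat}$, with coefficients fixed in advance. It thus follows the moving valley without spending path length on the movement of $p_t$.

### 4.3 Lower Bound II: Unknown Path Length

Suppose now that the controller must have static regret at most $S$. Define

$$F_\infty(P)=\min\Big\{T,\ \frac{T^{3/2}P^{1/2}}{S},\ T\Big(\frac PS\Big)^{1/4}\Big\},\qquad F_1(P)=\min\Big\{T,\ \frac{T^{2}P}{S^2},\ T\Big(\frac PS\Big)^{1/3}\Big\}.$$

Fix $0<\epsilon\le\gamma$ and an integer $k\le N$. Draw each $i_t$ uniformly from $[k]$, and draw a uniform $\sigma\in\{\pm1\}^k$ for each phase, all independently. Put $\sigma_t=\sigma(i_t)$. This time $p_t$ is an alarm:

$$p_t=\mathbb 1\{|a_{t-D}|>\epsilon/\gamma\},\qquad r_t=\min\{|a_t|,1\}\,\mathbb 1\{|a_t|>\epsilon/\gamma\}.$$

The costs are

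$$\Psi_\sigma(a,w,b)=\max\{|w-\gamma\sigma a|,\ |w|+\gamma|a|-2\gamma b\}-\gamma a,$$

$$c_t(y,u)=|a-x|+\tfrac1D(|a|+p-1)_++\Psi_{\sigma_t}(a,w,b)+2\gamma b+1+\zeta_t. \tag{4.3}$$

While the alarm and breaker are untriggered, playing $(1,\gamma\sigma_t)$ gains $\gamma$ per round over playing zero. The signs are visible only in proportion to $|a|$. A controller that competes with zero cannot stay at large $|a|$, because of the alarm. Nor can it go there often, because of the movement cost. The two nontrivial terms of $F_\infty$ and $F_1$ correspond to learning below the alarm threshold and learning from rare visits above it.

**Theorem 2.** *Let $D\ge1$ and $1\le S\le T$. If a controller on $\Sigma_N$ has $\mathcal R(0)\le S$, then for every $P>0$,*

$$\mathcal R(P)\ \ge\ \frac{F(P)}{2\cdot10^4\Lambda}-45S .$$

*This holds with $F=F_1$ for every $N\ge1$, and with $F=F_\infty$ for $N\ge(T/S)^2$.*

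The proof is in Appendix B.2.

### 4.4 Upper Bounds: Followers and Scouts

The two ways of learning suggest two kinds of base learner. *Followers* share a gradient measured near the combined decision, as in Pronc-Combine. *Scouts* occasionally take over the plant to measure a gradient at their own decisions. We use the randomized schedule of Cassel and Koren (2020), and perturb inputs as in Ghai et al. (2023).

Let $n=d_u(H+1)$, and define the linear map $U_tM=(u_{t-H}(M),\dots,u_t(M))\in\mathbb R^n$. Given $\epsilon\in[T^{-1/3},1]$, let $J=\lceil\log_2T\rceil$ and

$$\gamma_0=\epsilon,\quad \pi_0=1-\epsilon/2,\qquad \gamma_j=2^{1-j},\quad \pi_j=\epsilon/(2J)\quad(j\in[J]).$$

**Algorithm 1.**

1. Maintain followers $X^1,\dots,X^J$ and scouts $Z^1,\dots,Z^J$ in $\mathcal M$, and a probability vector $\theta$ on these $2J$ learners. Initialize them arbitrarily. Their $\theta$-average is $Z^0$.
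2. Draw in advance independent variables $\beta_t\sim\text{Bernoulli}(1/(H+1))$, $j_t\sim(\pi_j)_j$, and $v_t$ uniform on the unit sphere of $\mathbb R^n$. A round $t>H$ is a *probe of type $j_t$* if $\beta_t=1$ and $\beta_{t-H}=\dots=\beta_{t-1}=0$. It is a probe with probability $\pi\ge1/(e(H+1))$. The windows $[t-H,t]$ of distinct probes are disjoint.
3. In the window of a probe $t$, play the successive components of $U_tZ^{j_t}+\gamma_{j_t}v_t$. In any round $t$ outside all windows, play $u_t(Z^0)$.
4. After round $t$, for $0\le j\le J$, set
$$g_t^j=\mathbb 1\{t\text{ is a probe of type }j\}\ \frac{n\,c_t(y_t,u_t)}{\pi\pi_j\gamma_j}\,U_t^\top v_t .$$
5. Take projected gradient steps. Follower $j$ uses $g_t^0$ with step size $\epsilon^2\gamma_j$. Scout $j$ uses $g_t^j$ with step size $\epsilon\gamma_j^3$. The weights use step size $\epsilon^3$ and the vector of inner products of $g_t^0$ with the $2J$ iterates before their update.

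**Theorem 3.** *Under Assumptions 1 and 2, let $D\ge2H+1$ and $T^{3/4}\le S\le T$. Algorithm 1 with $\epsilon=S/T$ satisfies, for all $P\ge0$ simultaneously,*

$$\mathcal R(P)\le\widetilde O\big(S+F_\infty(P)\big).$$

In low dimension, the scouts can instead run the kernel method of Bubeck et al. (2017).

**Theorem 4.** *Under Assumptions 1 and 2, let $D\ge2H+1$ and $d=md_ud_y$.*

*(a) For each $T^{3/4}\le S\le T$, one controller satisfies $\mathcal R(P)\le\mathrm{poly}(d)\,\widetilde O(S+T(P/S)^{1/3})$ for all $P\ge0$.*

*(b) For each $0\le P\le T$, a controller that knows $P$ satisfies $\mathcal R(P)\le\mathrm{poly}(d)\,\widetilde O(T^{2/3}+T^{3/4}P^{1/4})$.*

The proofs are in Appendices B.3 and B.4.

### 4.5 Back to the Pronc Guarantees

In this section, $D\ge2H+1$ is polylogarithmic in $T$. A rate is *attainable* if it can be achieved on every system under consideration.

**Corollary 1.** *Let the dimension be fixed and the path length bound $P$ be known.*

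*(a) For $P=T^{-\tau}$ with a constant $\tau\ge0$, regret $\widetilde O(T^{2/3})$ is attainable if and only if $\tau\ge1/3$.*

*(b) For a constant $\beta>0$, regret $\widetilde O(T^{2/3}+T^{1-\beta}P^\beta)$ is attainable for all $0\le P\le T$ if and only if $\beta\le1/4$.*

**Proof.** Theorem 4(b) gives both positive statements. If $\tau<1/3$, Theorem 1 gives the exponent $(9-\tau)/13>2/3$. If $\beta>1/4$, choose $\tau\in[0,1/3)$ with $\beta(1+\tau)\ge1/3$. The bound in (b) is then $\widetilde O(T^{2/3})$ at $P=T^{-\tau}$, contradicting (a). ∎

**Remark 2 (Pronc-Combine).** Take $S=\widetilde\Theta(T^{3/4})$ in Theorems 2–4. With about $\sqrt T$ outputs, the rate $T^{3/4}(1+P)^{1/2}$ is optimal for $P\le T^{1/4}$. Beyond that point the optimal rate is $\min\{T^{13/16}P^{1/4},T\}$. In fixed dimension the optimal rate is $T^{3/4}P^{1/3}$ for $T^{3/8}\le P\le T^{3/4}$. Remark 3 of Yan et al. notes that their bound is trivial from $P=T^{1/2}$ onward. Under reactive disturbances, this threshold can be raised to $T^{3/4}$ and no further without increasing the static regret.

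**Remark 3 (Pronc-Select).** The other ensemble of Yan et al. has the guarantee $\widetilde O(T^{3/4}(1+P)^{1/4}+T^{5/6})$ for oblivious environments. No controller has this guarantee for reactive ones, even on $\Sigma_1$. At $P=T^{5/6}$ it promises $\widetilde O(T^{23/24})$, while Theorem 2 with $S=\widetilde\Theta(T^{5/6})$ gives $\widetilde\Omega(T)$.

## 5 Conclusion

When disturbances react after a polylogarithmic delay, dynamic regret under partial feedback faces obstructions beyond the $T^{2/3}$ barrier. We located the path length at which they begin in fixed dimension. For an unrestricted number of outputs and static regret at least $T^{3/4}$, we also found the price of not knowing the path length.

Two gaps remain in fixed dimension. At known $P_T=1$, the exponent lies between $9/13$ and $3/4$. For unknown $P_T$, our bounds do not in general match below $S^{5/2}/T^{3/2}$.

## Appendix A. Preliminaries

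Write $\bar r=\sum_{t=1}^Tr_t$ for the total activity.

**Lemma 1.** *The breaker (4.1) satisfies $\sum_{t\in I}b_tr_t\le Q+D$ in every phase $I$, and $\sum_{t=1}^T(1-b_t)\le L\bar r/Q$.*

**Proof.** Let $t$ be the last round of $I$ with $b_t=1$. The activity in $I$ up to round $t-D$ is at most $Q$, and the next $D$ rounds add at most $D$. A phase containing a round with $b_t=0$ has activity above $Q$, so there are at most $\bar r/Q$ such phases. ∎

The *seed* of a construction consists of its signs, directions, indices $i_t$ and offsets $\zeta_t$. It is independent of the controller's randomness.

**Lemma 2.** *Suppose $M_{1:T}$ depends only on the seed and has path length at most $P$. If a random variable $Y$ satisfies $|Y|\le5T$ and $Y\le\text{D-Reg}(M_{1:T})$, then $\mathbb EY\le\mathcal R(P)+1$.*

**Proof.** With probability at least $1-2T^{-3}$, all $|\zeta_t|\le1$. Fix such a seed. For the parameters chosen below, the costs (4.2) and (4.3) are convex, nonnegative, 4-Lipschitz, and at most 3 at the origin. Also $\|e_t\|\le2$. The environment is therefore admissible, and the conditional mean of $Y$ is at most $\mathcal R(P)$. The other seeds, on which the controller may be defined arbitrarily, contribute at most $10T^{-2}\le1$. ∎

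We also use the triangle inequality in the form

$$\sum_{t=1}^T|a_t-a_{t-D}|\le D\sum_{t=1}^T|a_t-a_{t-1}|. \tag{A.1}$$

## Appendix B. Analysis

### B.1 Proof of Theorem 1

**Parameters.** Let $\bar P=\max\{1,P\}$ and

$$\epsilon=\frac1\Lambda\Big(\frac{P\bar P^3}{T^4}\Big)^{1/13},\quad h=\frac2\Lambda\Big(\frac{P^4}{\bar PT^3}\Big)^{1/13},\quad L=\Big\lceil\frac5{\Lambda\epsilon h^2}\Big\rceil,\quad Q=4D\epsilon L,\quad K=\Big\lceil\frac{h^3}{\epsilon^3}\Big\rceil .$$

Since $T^{-1/3}\le P\le T$, substitution gives

$$2\le h/\epsilon\le2T,\qquad h\le2/\Lambda,\qquad \Lambda T\epsilon h^3\le P,\qquad \Lambda T\epsilon^4/h\le\bar P. \tag{B.1}$$

In particular, $\epsilon\le1/(4D)$, $L\ge1/\epsilon$, and $8\le K\le2h^3/\epsilon^3$. Moreover $Q+D\le5D\epsilon L\le50D/(\Lambda h^2)$, so

$$\nu:=\frac{36h^2(Q+D)}{s^2}\le\frac1{6000\ln T}. \tag{B.2}$$

**The comparator.** Let $M_t$ play $(\chi_t,\ h\sigma_t(\chi_t-p_t))$. Its nonzero entries are $\chi_t$, $h\sigma_t\chi_t$ and $-h\sigma_t$, so $M_t\in\mathcal M$.

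The last two entries contribute path length at most $3hT/L\le3P/5$. The number of epoch boundaries is at most $T/(KL)\le\bar P/5$. If $P<1$ there are none, and otherwise the first entry contributes at most $2P/5$. Thus $P_T\le P$. The comparator's total movement cost is at most $1+2T/(KL)\le1+\epsilon T/4$.

**A pathwise bound.** At the comparator, $|\alpha|\le2$ and $|w|\le2h$. Its value of $\Phi$ is therefore $\epsilon(1+\chi_tp_t)$ if $b_t=1$, and $6h$ if $b_t=0$.

Let $\alpha_t=a_t-p_t$. The controller's value of $\Phi$ is at least $\epsilon(2-|\alpha_t|)_+\ge2\epsilon(1-r_t)$, and it is at least $6h$ if $b_t=0$. In both cases, the controller's value exceeds the comparator's by at least

$$\epsilon(1-\chi_tp_t)-2\epsilon r_t-2\epsilon(1-b_t).$$

By Lemma 1, the two subtracted terms sum to at most $2\epsilon\bar r+2\epsilon L\bar r/Q\le\bar r/D$.

Projection is nonexpansive, so $r_t\le(|a_t|-1)_++|a_t-a_{t-D}|$. By (A.1), the first two terms of (4.2) cost the controller at least $\bar r/D$ in total. Hence

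$$\text{D-Reg}(M_{1:T})\ \ge\ \epsilon\sum_{t=1}^T(1-\chi_tp_t)-1-\frac{\epsilon T}4. \tag{B.3}$$

It remains to prove $\mathbb E[\chi_tp_t]\le1/4$.

**Two properties of $\Phi$.** Let $r=\min\{|\alpha|,1\}$ and $b\in\{0,1\}$, and let $\Theta$ be the third term in the definition of $\Phi$. For $|\chi|,|\sigma|\le1$, the first two terms are at most $|w|+h|\alpha|+2h\le\Theta+6hb$. Thus $\Theta\le\Phi_{\chi,\sigma}\le\Theta+6hb$. Replacing $(\chi,\sigma)$ by $(0,0)$ changes each term by at most $h|\alpha|$. Together these give

$$|\Phi_{\chi,\sigma}-\Phi_{0,0}|\le6hbr. \tag{B.4}$$

Next let $\Delta=\Phi_{1,\sigma}-\Phi_{-1,\sigma}$, so that $|\Delta|\le2\epsilon|\alpha|$. If $\Delta\ne0$, then $b=1$ and

$$\epsilon(2+|\alpha|)>\max\{|w-h\sigma\alpha|,\ h(|\alpha|-4)\}.$$

As $h\ge2\epsilon$, this forces $|\alpha|<10$ and $|w-h\sigma\alpha|<12\epsilon$. Therefore

$$\Delta^2\le400\epsilon^2br^2\,\mathbb 1\{|w-h\sigma\alpha|\le12\epsilon\}. \tag{B.5}$$

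For fixed $(\alpha,w,b)$ with $\alpha\ne0$ and uniform $\sigma$, the event in (B.5) has probability at most $12\epsilon/(hr)$. It follows that

$$\mathbb E_\sigma\Delta^2\le4800\,\epsilon^3br/h. \tag{B.6}$$

**Information about $\chi$.** Fix an epoch, and condition on the controller's randomness and on everything before the epoch. The inputs and the signals $p_t,b_t$ are then functions of the previously observed costs. Let $\mathbb P_\pm$ be the joint law of the epoch's directions and observed costs, given $\chi=\pm1$. With $\Delta_t$ the value of $\Delta$ in round $t$, the chain rule gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac1{2s^2}\sum_{\text{phases }I}\mathbb E_+Y_I,\qquad Y_I=\sum_{t\in I}\Delta_t^2. \tag{B.7}$$

Fix a phase $I$, and condition also on the history before it. Let $\mathbb P_0$ be the law under which $\sigma$ is still uniform, but the costs in $I$ use $\Phi_{0,0}$. Under $\mathbb P_0$, the inputs are independent of $\sigma$. Lemma 1, (B.5) and (B.6) give

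$$Y_I\le400\epsilon^2(Q+D)\ \text{ always},\qquad \mathbb E_0Y_I\le4800\,\epsilon^3(Q+D)/h .$$

Let $\delta_t$ be the value of $\Phi_{1,\sigma}-\Phi_{0,0}$ in round $t$. Under $\mathbb P_+$, the likelihood ratio $\mathcal L=d\mathbb P_+/d\mathbb P_0$ of the phase satisfies

$$\ln\mathcal L=\sum_{t\in I}\frac{\delta_t\zeta_t}{s^2}+\sum_{t\in I}\frac{\delta_t^2}{2s^2}.$$

Given $\sigma$, each $\delta_t$ is determined before $\zeta_t$. By (B.4) and Lemma 1, $\sum_{t\in I}\delta_t^2/s^2\le\nu\le1$ on every path. So $\mathcal L>e$ requires the first sum to exceed $1/2$. That sum is a martingale with conditionally Gaussian increments and total conditional variance at most $\nu$. Hence, by (B.1) and (B.2),

$$\mathbb P_+(\mathcal L>e)\le e^{-1/(8\nu)}\le\frac1{2T}\le\frac\epsilon h .$$

Splitting on this event,

$$\mathbb E_+Y_I\le e\,\mathbb E_0Y_I+\frac\epsilon h\cdot400\epsilon^2(Q+D)\le14000\,\frac{\epsilon^3(Q+D)}h .$$

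The epoch has at most $2h^3/\epsilon^3$ phases. Thus (B.7) is at most $14000h^2(Q+D)/s^2\le400\nu\le1/8$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/4$. For every round of the epoch,

$$\mathbb E[\chi_tp_t]=\tfrac12(\mathbb E_+p_t-\mathbb E_-p_t)\le\tfrac14 .$$

Applying Lemma 2 to (B.3) gives $\mathcal R(P)\ge\epsilon T/2-2$, which is the claim. ∎

### B.2 Proof of Theorem 2

**Parameters.** Let $\epsilon=90S/T$ and $\gamma=F(P)/(10^4\Lambda T)$. We must show $\mathcal R(P)\ge\gamma T/2-45S$. This is trivial if $\gamma<\epsilon$, so assume $\epsilon\le\gamma$. Note that $\gamma\le1/\Lambda$.

Take $k=1$ for $F_1$, and $k=\lfloor\gamma^{-2}\rfloor\le(T/S)^2$ for $F_\infty$. Set

$$L=\Big\lceil\frac{2k}{\Lambda(\epsilon^2+\epsilon\gamma^2)}\Big\rceil,\qquad Q=D\epsilon L .$$

The number inside the ceiling is at least 1. Hence

$$\epsilon^2L+\gamma^2(Q+D)\le\frac{5Dk}\Lambda\le\frac{ks^2}{900}. \tag{B.8}$$

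**The comparator.** Let $M_t$ play $(1,\gamma\sigma(i_t))$. Its nonzero entries are 1 and $\gamma\sigma(1),\dots,\gamma\sigma(k)$, so its norm is at most $\sqrt2$. Its path length is at most

$$2\gamma\sqrt k\,\frac TL\le\frac{\Lambda T\gamma(\epsilon^2+\epsilon\gamma^2)}{\sqrt k}\le P .$$

To check the last step for $F_1$, use $\Lambda T\gamma\epsilon^2\le0.81P$ and $\Lambda T\gamma^3\epsilon\le0.1P$. For $F_\infty$, use $k^{-1/2}\le2\gamma$, $\Lambda T\gamma^2\epsilon^2\le P/4$ and $\Lambda T\gamma^4\epsilon\le P/4$.

**Information about the signs.** Put $q_t=\operatorname{sgn}(a_tw_t)\min\{|w_t|,\gamma|a_t|,\gamma b_t\}$. Considering the sign of $\sigma_ta_tw_t$ shows that

$$\Psi_{\sigma_t}(a_t,w_t,b_t)=\big(|w_t|-|q_t|+\gamma|a_t|-\gamma a_t\big)-\sigma_tq_t\ \ge\ -\sigma_tq_t. \tag{B.9}$$

Also $|q_t|\le\max\{\epsilon,\gamma b_tr_t\}$. By Lemma 1 and (B.8), the sum of $q_t^2$ over any phase is at most $ks^2/900$.

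Let $\mathcal G_t$ consist of the controller's randomness and its observations before round $t$. For the sign vector of the current phase, put $\mu_t(i)=\mathbb E[\sigma(i)\mid\mathcal G_t]$. Then

$$\frac12\sum_{i=1}^k\mathbb E\mu_t(i)^2\le\sum_{i=1}^kI(\sigma(i);\mathcal G_t)\le I(\sigma;\mathcal G_t)\le\frac{k}{1800}.$$

The first step is Pinsker's inequality, and the second uses independence of the signs. For the third, bound the mutual information by the average divergence from the law in which the terms $-\sigma_{t'}q_{t'}$ of this phase are deleted. That law does not depend on $\sigma$, and the divergence is the expected sum of $q_{t'}^2/(2s^2)$ over the earlier rounds of the phase.

The index $i_t$ is uniform and independent of $(\mathcal G_t,\sigma)$, so $\mathbb E|\mu_t(i_t)|\le1/30$. Since $q_t$ is determined by $\mathcal G_t$ and $i_t$,

$$\mathbb E\sum_t\sigma_tq_t=\mathbb E\sum_t\mu_t(i_t)q_t\le\frac{\epsilon T}{30}+\gamma\,\mathbb E\bar r=3S+\gamma\,\mathbb E\bar r. \tag{B.10}$$

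**Static regret limits the activity.** Drop the terms $2\gamma b_t+1+\zeta_t$, which the controller and every comparator share. The zero policy then costs nothing. By (A.1),

$$\sum_t|a_t-a_{t-1}|+\frac1D\sum_tp_t|a_t|\ \ge\ \frac1D\sum_tp_t|a_{t-D}|\ \ge\ \frac{\bar r}D-1 .$$

With (B.9), the controller's cost is at least $Y=\bar r/D-1-\sum_t\sigma_tq_t$. By (B.10) and $\gamma\le1/(2D)$, we have $\mathbb EY\ge\mathbb E\bar r/(2D)-4S$. Lemma 2 for the zero policy gives $\mathbb EY\le2S$. Therefore

$$\mathbb E\bar r\le12DS,\qquad \mathbb EY\ge-4S .$$

**Dynamic regret.** We have $p_t\le\gamma r_{t-D}/\epsilon$. By Lemma 1, the cost of $M_{1:T}$ is

$$\Gamma=1+\frac1D\sum_tp_t-\gamma T+2\gamma\sum_t(1-b_t)\ \le\ 1-\gamma T+\frac{3\gamma\bar r}{D\epsilon}.$$

Thus $\mathbb E\Gamma\le1-0.6\gamma T$. Lemma 2 applied to $Y-\Gamma$ gives $\mathcal R(P)\ge0.6\gamma T-4S-2\ge\gamma T/2-45S$. ∎

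### B.3 Proof of Theorem 3

A subscript $t$ on an iterate denotes its value at the start of round $t$. Define the truncated costs

$$\ell_t(u_{t-H},\dots,u_t)=c_t\Big(y_t^{\rm nat}+\sum_{i=1}^HG^{[i]}u_{t-i},\ u_t\Big),\qquad f_t(M)=\ell_t(U_tM).$$

All inputs of the algorithm and comparator have norm $\widetilde O(1)$, and $\|U_t\|_{\rm op}\lesssim1$. On such inputs, $\ell_t$ is convex, with size and Lipschitz constant $\widetilde O(1)$. Truncation changes a cost by $\widetilde O(T^{-3})$. The regret is always $\widetilde O(T)$, so we may assume $P\le T$.

**Removing the memory.** By the definition of the estimates,

$$\mathbb E\|g_t^j\|\lesssim\frac1{\gamma_j},\qquad \mathbb E\|g_t^j\|^2\lesssim\frac1{\pi_j\gamma_j^2}. \tag{B.11}$$

With the given step sizes, every iterate, including $Z^0$, moves by $\widetilde O(\epsilon)$ per round in expectation.

Inside a window of type 0, the input is within $\epsilon$ of $u_t(Z_t^0)$. A round belongs to a window of another type with probability at most $\epsilon$. So the last $H+1$ inputs are within expected distance $\widetilde O(\epsilon)$ of $U_tZ_t^0$. For the comparator, the corresponding distances from $U_tM_t$ sum to $\widetilde O(P)$. Hence

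$$\mathbb E[\text{D-Reg}(M_{1:T})]\le\mathbb E\sum_{t>H}\big(f_t(Z_t^0)-f_t(M_t)\big)+\widetilde O(\epsilon T+P). \tag{B.12}$$

**A probe ends before the environment reacts.** Let $\mathcal F_t$ be generated by the draws of step 2 with indices at most $t$. By induction, $u_t$ is $\mathcal F_{t+H}$-measurable. Since $D\ge2H+1$, both $\ell_t$ and $U_t$ are $\mathcal F_{t-H-1}$-measurable.

The iterates after round $t$ are $\mathcal F_t$-measurable. Indeed, they last changed at a probe $t'\le t$, if at all, and every later probe has a window starting after $t'$. Thus the iterates at the start of round $t-H$ are also $\mathcal F_{t-H-1}$-measurable. On the other hand, $j_t$, $v_t$ and the event that $t$ is a probe are independent of $\mathcal F_{t-H-1}$.

Let $\bar f_t^j(M)$ be the average of $\ell_t$ over the ball of radius $\gamma_j$ about $U_tM$. It is convex and within $\widetilde O(\gamma_j)$ of $f_t$. Since $\gamma_j\ge1/T$, Lemma 4 gives

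$$\big\|\mathbb E[g_t^j\mid\mathcal F_{t-H-1}]-\nabla\bar f_t^j(Z^j_{t-H})\big\|\lesssim T^{-2}.$$

Let $Y_t$ be either $M_t$ or the iterate of a fixed base learner. If $g_t^j\ne0$, no iterate changes between the starts of rounds $t-H$ and $t$. In $\langle g_t^j,Z_t^j-Y_t\rangle$ we may therefore replace each iterate by its value at $t-H$. Take conditional expectations, apply convexity of $\bar f_t^j$, and use the movement bound to return to time $t$. For $t>H$ and $0\le j\le J$, this yields

$$\mathbb E\big[f_t(Z_t^j)-f_t(Y_t)\big]\le\mathbb E\langle g_t^j,Z_t^j-Y_t\rangle+\widetilde O(\gamma_j+\epsilon). \tag{B.13}$$

**Meta-regret.** Apply Lemma 3 to the weights. For any base learner $Y$, (B.11) and $\epsilon\ge T^{-1/4}$ give

$$\mathbb E\sum_t\langle g_t^0,Z_t^0-Y_t\rangle\lesssim\epsilon^{-3}+\epsilon T\lesssim\epsilon T. \tag{B.14}$$

**Base-regret.** Lemma 3 and (B.11) also give

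$$\mathbb E\sum_t\langle g_t^0,X_t^j-M_t\rangle\lesssim\frac{1+P}{\epsilon^2\gamma_j}+\gamma_jT,\qquad \mathbb E\sum_t\langle g_t^j,Z_t^j-M_t\rangle\lesssim\frac{1+P}{\epsilon\gamma_j^3}+\gamma_jT .$$

For a follower, add the first bound to (B.14), and apply (B.13) with index 0 and $Y_t=M_t$. For a scout, apply (B.13) twice: with index 0 to compare $Z^0$ with $Z^j$, and with index $j$ to compare $Z^j$ with $M$. By (B.12), for every $j\in[J]$,

$$\mathcal R(P)\lesssim S+P+\gamma_jT+(1+P)\min\Big\{\frac1{\epsilon^2\gamma_j},\ \frac1{\epsilon\gamma_j^3}\Big\}.$$

The two expressions are balanced at $\gamma=\epsilon^{-1}\sqrt{(1+P)/T}$ and $\gamma=((1+P)/S)^{1/4}$. Each value is either within a factor 2 of some $\gamma_j$, or exceeds 1, in which case we use the trivial bound. Hence $\mathcal R(P)\lesssim S+P+F_\infty(1+P)$.

Finally, $P\le F_\infty(P)$ because $P,S\le T$. Also $F_\infty(1+P)\le F_\infty(1)+F_\infty(P)$ by concavity, and $F_\infty(1)\le T^{3/2}/S\le S$. ∎

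### B.4 Proof of Theorem 4

In this proof, $\lesssim$ also hides factors polynomial in $d$.

**Kernel scouts.** Scout $j$ now runs the algorithm of Lemma 5 on $\mathcal M$. It makes one query per probe of type $j$, and restarts after every $\gamma_j^{-2}$ queries. Each query $V_t$ is drawn from that algorithm's conditional law given the earlier queries and feedback of the run. The draw uses fresh randomness with index $t$.

During the probe, the controller plays $U_tV_t$. The scout's iterate $Z^j$ is the conditional mean of its next query. It changes only at probes of type $j$, so it moves by $O(\epsilon)$ per round in expectation. Consequently (B.12) still holds, as does (B.13) with index 0. So does (B.14) when $\epsilon\ge T^{-1/4}$.

**Inexact feedback.** Let $c_{\max}=\widetilde O(1)$ be at least 1 and bound all costs and truncated costs that can occur. The scout receives $(c_t(y_t,u_t)/c_{\max}+\upsilon_t)/2$, with a fresh uniform $\upsilon_t\in[0,1]$.

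Replacing $c_t(y_t,u_t)$ by $f_t(V_t)$ changes the law of this feedback by $\widetilde O(T^{-3})$ in total variation. Over the whole horizon, it changes the expected regret by $\widetilde O(1/T)$. We may thus assume that the scout sees exact values of the convex function $(f_t/c_{\max}+\upsilon_t)/2$, which takes values in $[0,1]$. By the measurability argument in Appendix B.3, this function does not depend on the randomness used to draw $V_t$.

**Regret of a scout.** Conditionally on its start, a run has expected static regret $\lesssim1/\gamma_j$ by Lemma 5. An unfinished run is padded with zero losses. The expected number of runs is at most $1+\pi\pi_j\gamma_j^2T$.

Compare each run with the value of $M_t$ at its first probe. The resulting errors total $\widetilde O(P/\gamma_j^2)$. Therefore

$$\mathbb E\sum_{t\text{ a probe of type }j}\big(f_t(V_t)-f_t(M_t)\big)\lesssim\frac1{\gamma_j}+\pi\pi_j\gamma_jT+\frac P{\gamma_j^2}.$$

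Condition each term on $\mathcal F_{t-H-1}$ and apply Jensen's inequality. The left side is then at least $\pi\pi_j\,\mathbb E\sum_{t>H}(f_t(Z^j_{t-H})-f_t(M_t))$. Since $1/(\pi\pi_j)\lesssim1/\epsilon$, the movement bound gives

$$\mathbb E\sum_{t>H}\big(f_t(Z_t^j)-f_t(M_t)\big)\lesssim(\epsilon+\gamma_j)T+\frac1{\epsilon\gamma_j}+\frac P{\epsilon\gamma_j^2}. \tag{B.15}$$

**Part (a).** Take $\epsilon=S/T$. Combining (B.12)–(B.15) gives $\mathcal R(P)\lesssim S+\gamma_jT+(1+P)/(\epsilon\gamma_j^2)$ for every $j$. Choose $\gamma_j$ within a factor 2 of $((1+P)/S)^{1/3}$, or use the trivial bound if this exceeds 1. The claim follows because $TS^{-1/3}\le S$.

**Part (b).** Take $\epsilon=\max\{T^{-1/3},(P/T)^{1/4}\}$. Keep all the weight permanently on one scout with $\gamma_j\in[\epsilon/2,\epsilon]$, so that $Z^0=Z^j$. Then (B.12) and (B.15) give $\mathcal R(P)\lesssim\epsilon T+\epsilon^{-2}+P\epsilon^{-3}\le3\epsilon T$. ∎

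## Appendix C. Supporting Lemmas

**Lemma 3** (a standard form of the bound of Zinkevich, 2003). *Let $z_{t+1}=\Pi_{\mathcal K}[z_t-\eta g_t]$, where $z_1\in\mathcal K$ and $\mathcal K$ is closed and convex with diameter at most $R$. For any vectors $g_t$ and any sequence $z_t^*\in\mathcal K$ of path length at most $P$,*

$$\sum_t\langle g_t,z_t-z_t^*\rangle\le\frac{R^2+2RP}{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .$$

**Lemma 4** (Flaxman et al., 2005). *Let $\ell:\mathbb R^n\to\mathbb R$ be continuous, and let $\bar\ell(U)$ be its average over the ball of radius $\gamma$ about $U$. For $v$ uniform on the unit sphere, $\mathbb E[(n/\gamma)\,\ell(U+\gamma v)\,v]=\nabla\bar\ell(U)$.*

**Lemma 5** (Bubeck et al., 2017, Theorem 1). *Consider $T'$ rounds on a convex body $\mathcal K\subset\mathbb R^d$. In each round the player selects a point, the adversary simultaneously selects a convex loss $\mathcal K\to[0,1]$, and the player observes the loss at its point. There is an algorithm whose regret against the best point in hindsight is $O(d^{9.5}\log^{7.5}(T')\sqrt{T'})$ with probability at least $1-1/T'$. The failure event adds at most 1 to the expected regret.*

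## References

N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017. arXiv:1607.03084.

A. Cassel and T. Koren. Bandit linear control. *NeurIPS*, 2020.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

U. Ghai, A. Gupta, W. Xia, K. Singh, and E. Hazan. Online nonstochastic model-free reinforcement learning. *NeurIPS*, 2023.

P. Gradu, J. Hallman, and E. Hazan. Non-stochastic control with bandit feedback. *NeurIPS*, 2020.

X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

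T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. arXiv:2402.08929, 2024.

Y.-H. Yan, P. Zhao, and Z.-H. Zhou. Online non-stochastic control with partial feedback. *JMLR*, 24, 2023.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. *JMLR*, 22(125), 2021.

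P. Zhao, Y.-X. Wang, and Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. *AISTATS*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
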